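# The Sample Complexity of Gaussian-Design Least Squares over (Non-Convex) Cones with Projection Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study well-specified linear regression with Gaussian covariates, where the parameter lies in a cone that is accessible only through constant-factor approximate projections. Let $m$ be the squared Gaussian width associated with these oracles, and let $\kappa$ be the condition number of the covariance $\Sigma\in\mathbb R^{d\times d}$. Two-phase projected gradient descent needs $O(\kappa m)$ samples. We show that this is optimal in the worst case when at most $(1-\eta)d$ covariate vectors are observed, for any fixed $\eta>0$. Given $(1+\eta)d$ unlabeled covariates, or $\Sigma$ itself, a new algorithm needs only $O(\tau m)$ labeled samples for every cone, where $\tau\le\sqrt\kappa$ is an explicit function of the spectrum. This bound is optimal in the worst case over cones for *every* $\Sigma$ whose $4m$ smallest eigenvalues are comparable. The lower bounds require $\log d\lesssim m\lesssim d$. They are unconditional and apply to all algorithms that make $e^{o(m)}$ calls to exact projection oracles.

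## 1 Introduction

Sparse vectors, low-rank matrices, and signals supported on subtrees or connected subgraphs all form non-convex cones. Given a parameter $\theta^\star$ in such a cone $C\subseteq\mathbb R^d$ and observations $y=X\theta^\star+\sigma\xi$, the natural estimator solves

$$\min_{\theta\in C}\|X\theta-y\|_2^2. \tag{1}$$

Cohen, Hegde, Jegelka and Schmidt [4] asked which constraint sets make this problem tractable. Their answer is that two *approximate projections* suffice at any condition number. On a Gaussian design, their scheme reproduces the rates of the Lasso, which they describe as optimal in the condition number $\kappa$. These rates contain a factor $\kappa$ that exhaustive search over sparse vectors does not pay. We therefore ask:

*How many samples does an efficient algorithm need if it can only project onto the cone?*

The answer depends on the spectrum of the covariance and on whether the algorithm sees more or fewer than $d$ covariate vectors (see Table 1).

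| Information about the design | Labeled samples | $\Vert\hat\theta-\theta^\star\Vert_2^2$ | Prediction error | Upper / lower bound |
|---|---|---|---|---|
| At most $(1-\eta)d$ covariates in total | $\kappa m$ | $\sigma^2\kappa m/(\lambda_d n)$ | $\sigma^2\kappa m/n$ | [4] / Theorem 6 |
| $(1+\eta)d$ unlabeled covariates, or $\Sigma$ | $\tau m\le\sqrt\kappa\, m$ | $\sigma^2 m/(\lambda_d n)$ | $\sigma^2\tau m/n$ | Theorem 4 / Theorem 5 |

Table 1: Optimal rates with projection oracles, up to constants, in the worst case over cones of squared width $m\gtrsim\log d$. Here $\lambda_d$ is the least eigenvalue of $\Sigma$. The first row is also a worst case over $\Sigma$, for $d\gtrsim\kappa m$. The second row holds for each $\Sigma$ with $d\ge5m$ whose $4m$ smallest eigenvalues are comparable.

Our contributions are as follows.

- We give an algorithm, 3PHASE-PGD, that attains the second row for every cone with approximate projections. It reuses one data set in all iterations, even though the projections may be discontinuous.
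- We prove a matching lower bound separately for each covariance as in Table 1. It holds even with exact projections onto $C$ and onto Minkowski sums of $C$.
- We show that the factor $\kappa$ in [4] is unavoidable with at most $(1-\eta)d$ covariates. Thus the worst-case dependence on the condition number drops from $\kappa$ to $\sqrt\kappa$ at $(1\pm o(1))d$ covariates.

### 1.1 Related work

Head and tail approximations were introduced in [6] and developed in [7, 8] for nearly isometric designs. The paper [4] treats arbitrary cones and condition numbers by placing a Frank-Wolfe loop [9] inside projected gradient descent. Our first two subroutines are versions of that scheme. Unlike [4], we need a lower bound on all eigenvalues of $\Sigma$, not only a restricted one.

For sparse vectors, the standard analyses of the Lasso [16] and of hard thresholding [10] need a number of samples at least linear in $\kappa$. Kelner, Koehler, Meka and Rohatgi [12] use a known covariance to remove a few outlying eigenvalues. Their bound is linear in the condition number of the remaining spectrum, and their treatment of small outliers is exponential in the sparsity. The paper [3] nearly removes the condition number when the support is random. Our results allow any parameter in any cone.

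Conditional hardness results for sparse regression concern estimators with sparse output [15, 20] or reductions from sparse PCA with a negative spike [2, 13]. Theorem 6 also uses a negative spike. Our lower bounds are oracle bounds in the tradition of [14]. They need no complexity assumption, but they do not show that any particular explicit cone is hard.

Our correction step is the debiasing step from high-dimensional inference [11, 19]. Adding noise so that data can be reused is an idea from adaptive data analysis [5].

## 2 Results

A labeled sample is a pair $(x,y)$ with $x\sim N(0,\Sigma)$ and $y=\langle x,\theta^\star\rangle+\sigma\xi$, where $\xi\sim N(0,1)$ is independent of $x$. An unlabeled sample is $x$ alone. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_d>0$, and $\kappa=\lambda_1/\lambda_d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbb B$ for the unit ball, and $\|v\|_\Sigma^2=v^\top\Sigma v$. The prediction error of $\theta$ is $\|\theta-\theta^\star\|_\Sigma^2$.

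**Definition 1 (Spectral factor).** *For $m,\ell>0$, let $\tau_m(\Sigma,\ell)$ be the least $\tau\ge1$ such that at most $\tau m$ eigenvalues of $\Sigma$ exceed $\tau^2\ell$.*

Note that $\tau_m(\Sigma,\lambda_d)\le\sqrt\kappa$, and that $\tau_m(\Sigma,\ell/b)\le\sqrt b\,\tau_m(\Sigma,\ell)$ for $b\ge1$.

### 2.1 Approximate projections

We use the two oracles of [4]. Let $C$, $C_{\mathcal T}$, $C_{\mathcal H}$ be cones containing $0$, with $\theta^\star\in C$. Let $0<c_{\mathcal H}\le1\le c_{\mathcal T}$.

**Definition 2 (Head approximation).** *On input $g$, HEAD returns a unit vector $u\in C_{\mathcal H}$ with $\langle g,u\rangle\ge c_{\mathcal H}\langle g,h\rangle$ for all unit vectors $h\in C-C_{\mathcal T}$.*

**Definition 3 (Tail approximation).** *On input $z$, TAIL returns $\theta\in C_{\mathcal T}$ with $\|z-\theta\|\le c_{\mathcal T}\operatorname{dist}(z,C)$.*

The oracles may be randomized, but they keep no memory between calls. Let $K$ be the symmetric convex hull of $(C-C_{\mathcal T})\cap\mathbb B$ and $c_{\mathcal H}^{-1}(C_{\mathcal H}\cap\mathbb B)$. For a symmetric set $S$, put

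$$\|e\|_S=\sup_{u\in S}\langle e,u\rangle,\qquad w(S)=\mathbb E\|g\|_S\ \ (g\sim N(0,I)),\qquad \operatorname{rad}(S)=\sup_{u\in S}\|u\|.$$

Then $\operatorname{rad}(K)\le1/c_{\mathcal H}$. The notations $\lesssim$ and $O(\cdot)$ hide constants that depend only on $c_{\mathcal H}$, $c_{\mathcal T}$ and $\eta$.

### 2.2 Main results

**Theorem 4 (3PHASE-PGD).** *For every $\eta>0$ there is a constant $a=a(c_{\mathcal H},c_{\mathcal T},\eta)$ with the following property. Let*

$$m\ge\max(1,w(K)^2),\quad 0<\ell\le\lambda_d,\quad \tau\ge\tau_m(\Sigma,\ell),\quad k\ge\frac{\lambda_1}{\tau\ell},\quad R\ge\|\theta^\star\|,$$

*with $k$ an integer. Let $\varepsilon\in(0,1/2]$ and $T=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that 3PHASE-PGD is given*

- *the numbers $m,\ell,k,\sigma,R,\varepsilon$,*
- *$3n$ labeled samples, where $n\ge a\tau m$, and*
- *either $\Sigma$ or $N\ge(1+\eta)d$ unlabeled samples.*

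*With probability at least $1-(2T+1)e^{-m}$, it returns $\hat\theta\in C_{\mathcal T}$ and $\tilde\theta\in\mathbb R^d$ such that*

$$\|\hat\theta-\theta^\star\|^2\lesssim\frac{\sigma^2m}{\ell n}+\varepsilon^2R^2,\qquad \|\tilde\theta-\theta^\star\|_\Sigma^2\lesssim\frac{\sigma^2\tau m}{n}+\tau\ell\,\varepsilon^2R^2 .$$

*It makes $O(kT+T^2)$ head calls and $O(T^2)$ tail calls. Its remaining work is polynomial in $n,N,d,k,T$.*

One may always take $\ell=\lambda_d$, $\tau=\sqrt\kappa$ and $k=\lceil\sqrt\kappa\rceil$.

For the lower bounds, write $t\times C$ for the $t$-fold Minkowski sum of $C$. An *exact oracle of order $t$* receives a vector $g$ and an integer $1\le t'\le t$, and returns a nearest point to $g$ in $t'\times C$. For a symmetric cone and $t\ge2$, this implements Definitions 2 and 3 with $C_{\mathcal T}=C$, $C_{\mathcal H}=2\times C$ and $c_{\mathcal H}=c_{\mathcal T}=1$. We define $K$ accordingly. The algorithm knows the distribution of the instance and has unlimited computation, but it accesses $C$ only through the oracle. Its output need not lie in any cone.

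**Theorem 5 (Lower bound for every covariance).** *There are absolute constants $a,c>0$ with the following property. Let $t\ge2$ and $m\ge at\log d$ be integers with $d\ge(2t+1)m$. Let $\Sigma$ be any positive definite matrix, $\ell=\lambda_{d-2tm+1}$ and $\tau=\tau_m(\Sigma,\ell)$. For each $n\ge1$ and $\sigma\ge0$ there is a distribution over symmetric cones $C$ with $w(K)^2\le am$ and nonzero $\theta^\star\in C$ such that the following holds.*

*Consider any algorithm that knows $\Sigma$, sees $n$ labeled samples, and makes at most $e^{cm}$ calls to an exact oracle of order $t$. With probability at least $3/4$, its output $\hat\theta$ satisfies:*

- *(a) if $\sigma=0$ and $n\le c\tau m$, then $\|\hat\theta-\theta^\star\|\ge c\|\theta^\star\|$ and $\|\hat\theta-\theta^\star\|_\Sigma\ge c\|\theta^\star\|_\Sigma$;*
- *(b) if $\sigma>0$, then $\|\hat\theta-\theta^\star\|^2\ge c\sigma^2m/(\ell n)$ and $\|\hat\theta-\theta^\star\|_\Sigma^2\ge c\sigma^2\tau m/n$.*

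**Theorem 6 (Lower bound with few covariates).** *For every $\eta\in(0,1)$ there are $a,c>0$ with the following property. Let $\kappa\ge3$, and let $t\ge2$ and $m\ge at\log d$ be integers. Let $d\ge2tm$ be a multiple of $m$, and let $n\ge1$ and $n+N\le(1-\eta)d$. For each $\sigma\ge0$ there is a distribution over triples $(\Sigma,C,\theta^\star)$, with $C$ and $\theta^\star$ as in Theorem 5, $\lambda_1/\lambda_d\le\kappa$ and $1/3\le\lambda_d\le2/\eta$, such that the following holds.*

*Consider any algorithm that sees $n$ labeled and $N$ unlabeled samples, and makes at most $e^{cm}$ calls to an exact oracle of order $t$. With probability at least $3/4$:*

- *(a) if $\sigma=0$ and $n\le c\kappa m$, then $\|\hat\theta-\theta^\star\|\ge c\|\theta^\star\|$ and $\|\hat\theta-\theta^\star\|_\Sigma\ge c\|\theta^\star\|_\Sigma$;*
- *(b) if $\sigma>0$, then $\|\hat\theta-\theta^\star\|^2$ and $\|\hat\theta-\theta^\star\|_\Sigma^2$ are both at least $c\sigma^2\kappa m/n$.*

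For $t=2$, Theorems 4 and 5 match whenever $\lambda_{d-4m+1}\lesssim\lambda_d$. We leave open the spectra that violate this condition, and the window $N=(1\pm o(1))d$.

To illustrate Theorem 4, consider the standard models, all of which have polynomial-time oracles [6, 7, 8].

| Cone | $w(K)^2$ |
|---|---|
| Rank $r$, size $\sqrt d\times\sqrt d$ | $O(r\sqrt d)$ |
| Rooted subtrees of size $s$ in a binary tree | $O(s)$ |
| $s$ vertices forming $g$ components of a bounded-degree graph | $O(s+g\log d)$ |
| $s$-sparse vectors | $O(s\log(ed/s))$ |

For example, given $2d$ unlabeled measurement matrices, $O(\sqrt\kappa\,r\sqrt d)$ labeled Gaussian measurements suffice for a rank-$r$ matrix. The gain is larger when the spectrum decays. For $\lambda_i=i^{-\alpha}$ with fixed $\alpha>0$, Definition 1 gives

$$\tau m\asymp m^{2/(2+\alpha)}\,d^{\alpha/(2+\alpha)} .$$

This is $o(d)$ whenever $m=o(d)$, although $\kappa=d^\alpha$. Theorem 5 shows that the exponents are optimal in the oracle model.

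## 3 Algorithm

The idea is to alternate between two norms. Suppose that $\sigma=0$, that $\lambda_d=1$, and that the Euclidean error is $r$.

1. Frank-Wolfe turns Euclidean error $r$ into $\Sigma$-error $\rho\approx r\sqrt{\kappa m/n}$. Projecting at this point, as in [4], requires $\rho<r$ and hence $n\gtrsim\kappa m$.
2. We instead take a Newton step on a second batch. The result is $\theta^\star$ plus noise of size about $\rho/\sqrt n$ in each direction.
3. Approximate projections remove most of this noise. They leave Euclidean error $\rho\sqrt{m/n}\approx r\sqrt\kappa\,m/n$.

The Newton step needs its starting point to be independent of the second batch. To come close to independence in every round, we first add noise to the iterate and then denoise it from scratch.

Split the labeled data into three batches $(X_i,y_i)$ of size $n$. If $\Sigma$ is known, set $M=\Sigma^{-1}$. Otherwise, stack the unlabeled samples and $X_3$ into a matrix $X_0$ with $N_0=N+n$ rows, and set $M=(N_0-d+1)(X_0^\top X_0)^{-1}$. Put

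$$D=32(1+c_{\mathcal T})^2,\qquad k_0=\lceil4D/c_{\mathcal H}^2\rceil,\qquad a_1=4D/c_{\mathcal H}.$$

The constant $a_2$ is fixed in the proof of Theorem 4.

**Algorithm 1** INNER$(A,b,r,k)$

1. Set $v\leftarrow0$.
2. For $i=0,\dots,k-1$:
   - $g\leftarrow A^\top(b-Av)$ and $u\leftarrow(r/c_{\mathcal H})\,\mathrm{HEAD}(g)$;
   - if $\langle g,u\rangle\le0$, set $u\leftarrow0$;
   - $v\leftarrow v+\frac2{i+2}(u-v)$.
3. Return $v$.

We abbreviate $\mathrm{PREDICT}(\theta,r)=\theta+\mathrm{INNER}\big(X_1/\sqrt n,\ (y_1-X_1\theta)/\sqrt n,\ r,\ k\big)$.

**Algorithm 2** DENOISE$(z,r_0)$

1. Set $\theta\leftarrow0$ and $r\leftarrow R$.
2. While $r>r_0$: set $\theta\leftarrow\mathrm{TAIL}(\theta+\mathrm{INNER}(I,z-\theta,r,k_0))$ and $r\leftarrow r/2$.
3. Return $\theta$.

**Algorithm 3** 3PHASE-PGD

1. Set $\theta\leftarrow0$ and $r\leftarrow R$.
2. While $r>\max\big(\varepsilon R,\ a_2\sigma\sqrt{m/(\ell n)}\big)$:
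   - $z\leftarrow\theta+(r/\sqrt m)\,\zeta$, with a fresh $\zeta\sim N(0,I)$;
   - $\tilde\theta\leftarrow\mathrm{PREDICT}(\mathrm{DENOISE}(z,a_1r),\ a_1r)$;
   - $z'\leftarrow\tilde\theta+MX_2^\top(y_2-X_2\tilde\theta)/n$;
   - $\theta\leftarrow\mathrm{DENOISE}(z',r/2)$ and $r\leftarrow r/2$.
3. Return $\hat\theta=\theta$ and $\tilde\theta=\mathrm{PREDICT}(\theta,r)$.

## 4 Analysis

We use four standard facts [18]; the last is from [17]. Let $S$ be bounded and symmetric, and let $G$ be a standard Gaussian matrix with $n$ rows.

- **(G1)** We have $w(AS)\le\|A\|\,w(S)$. If $g\sim N(0,V)$ with $V\preceq I$, then $\|g\|_S\le w(S)+u\operatorname{rad}(S)$ with probability at least $1-e^{-u^2/2}$.
- **(G2)** If $G$ has $q$ columns, its least singular value is at least $|\sqrt n-\sqrt q|-u$ with probability at least $1-e^{-u^2/2}$.
- **(G3)** For $u\le\nu$, we have $|\chi^2_\nu/\nu-1|\le4\sqrt{u/\nu}$ with probability at least $1-2e^{-u}$.
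- **(G4)** With probability at least $1-2e^{-u^2}$, we have $\sup_{x\in S}\big|\|Gx\|-\sqrt n\|x\|\big|\lesssim w(S)+u\operatorname{rad}(S)$.

### 4.1 The subroutines

**Lemma 7.** *Let $F(v)=\|Av-b\|^2$, and suppose that $\|Au\|^2\le\beta$ on $K$. Then $v=\mathrm{INNER}(A,b,r,k)$ lies in $rK$. Moreover, $F(v)\le F(h)+16\beta r^2/(k+2)$ for every $h\in C-C_{\mathcal T}$ with $\|h\|\le r$.*

*Proof.* Every $u$ chosen by the algorithm lies in $rK$, so every iterate $v_i$ does too. Definition 2 gives $\langle g,u\rangle\ge\langle g,h\rangle$, and $\nabla F(v_i)=-2g$. With $\gamma=2/(i+2)$ and $\delta_i=F(v_i)-F(h)$, convexity yields

$$\delta_{i+1}\le\delta_i+\gamma\langle\nabla F(v_i),h-v_i\rangle+\gamma^2\|A(u-v_i)\|^2\le(1-\gamma)\delta_i+4\gamma^2\beta r^2 .$$

Induction gives $\delta_i\le16\beta r^2/(i+2)$ for $i\ge1$. ∎

**Lemma 8.** *If $\|z-\theta^\star\|_K\le r_0/D$, then $\mathrm{DENOISE}(z,r_0)$ returns a point of $C_{\mathcal T}$ within distance $r_0$ of $\theta^\star$.*

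*Proof.* We show that $\|\theta-\theta^\star\|\le r$ throughout. This holds initially. In one iteration, let $h=\theta^\star-\theta$ and $e=z-\theta^\star$, and let $v$ be the output of INNER. Apply Lemma 7 with $\beta=c_{\mathcal H}^{-2}$. Since $v-h\in2rK$ and $r>r_0$,

$$\|v-h\|^2\le2\langle e,v-h\rangle+\frac{16r^2}{c_{\mathcal H}^2k_0}\le\frac{4r^2}D+\frac{4r^2}D=\frac{r^2}{4(1+c_{\mathcal T})^2}.$$

By Definition 3, the next iterate is within $(1+c_{\mathcal T})\|v-h\|\le r/2$ of $\theta^\star$. ∎

**Lemma 9.** *Suppose that at most $j$ eigenvalues of $\Sigma$ exceed $L>0$, and that $n/(j+m)$ exceeds a sufficiently large constant. With probability at least $1-e^{-m}$ over the first batch, the following holds for all $\theta\in C_{\mathcal T}$ and $r\ge\|\theta-\theta^\star\|$:*

$$\|\mathrm{PREDICT}(\theta,r)-\theta^\star\|_\Sigma^2\lesssim\frac{Lr^2m}n+\frac{\lambda_1r^2}k+\sigma r\sqrt{\frac{Lm}n}+\frac{\sigma^2(j+m)}n. \tag{2}$$

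*Proof.* Write $X_1=G\Sigma^{1/2}$ and $y_1=X_1\theta^\star+\sigma\xi$. Let $U$ be the span of the eigenvectors with eigenvalue above $L$, and let $P$ project onto $U^\perp$. Define

$$S=(Lm)^{-1/2}\,\Sigma^{1/2}PK+(j+m)^{-1/2}(U\cap\mathbb B).$$

Since $\|\Sigma^{1/2}P\|\le\sqrt L$, we have $w(S)\le2$ and $\operatorname{rad}(S)\lesssim m^{-1/2}$. With probability at least $1-e^{-m}$,

$$\sup_{x\in S}\big|\|Gx\|-\sqrt n\|x\|\big|\lesssim1,\qquad \|G^\top\xi\|_S\lesssim\sqrt n,\qquad \sup_{u\in K}\|X_1u\|^2\lesssim\lambda_1n .$$

The first and third bounds follow from (G4), applied to $S$ and to $\Sigma^{1/2}K$. The second follows from (G3) and from (G1) conditionally on $\xi$.

Let $\Delta=\mathrm{PREDICT}(\theta,r)-\theta^\star$, which lies in $2rK$. The component of $\Sigma^{1/2}\Delta$ in $U$ has norm at most $\|\Delta\|_\Sigma$. Hence

$$\Sigma^{1/2}\Delta\in\phi S,\qquad\text{where }\phi=2r\sqrt{Lm}+\|\Delta\|_\Sigma\sqrt{j+m}.$$

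Lemma 7 with $h=\theta^\star-\theta$ gives

$$\frac{\|X_1\Delta\|^2}n\le\frac{2\sigma\langle\xi,X_1\Delta\rangle}n+O\Big(\frac{\lambda_1r^2}k\Big)\lesssim\frac{\sigma\phi}{\sqrt n}+\frac{\lambda_1r^2}k .$$

We also have $\|\Delta\|_\Sigma\le\|X_1\Delta\|/\sqrt n+O(\phi/\sqrt n)$. Therefore

$$\|\Delta\|_\Sigma^2\lesssim\frac{\phi^2}n+\frac{\sigma\phi}{\sqrt n}+\frac{\lambda_1r^2}k.$$

Substitute the value of $\phi$. The term $\|\Delta\|_\Sigma^2(j+m)/n$ is absorbed on the left by the assumption on $n$. The term $\sigma\|\Delta\|_\Sigma\sqrt{(j+m)/n}$ is absorbed by the AM-GM inequality. This proves (2). ∎

Lemma 9 already gives the first row of Table 1, in the manner of [4]. Take $j=0$ and $L=\lambda_1$, and let $n/(\kappa m)$ and $k/\kappa$ be large constants or more. While $r$ exceeds a large multiple of $\sigma\sqrt{\kappa m/(\lambda_dn)}$, the bound (2) is a small multiple of $\lambda_dr^2$. So the update $\theta\leftarrow\mathrm{TAIL}(\mathrm{PREDICT}(\theta,r))$ halves the error bound $r$. A last call to PREDICT gives the stated prediction error.

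### 4.2 The Newton step

**Lemma 10.** *Fix $h\in\mathbb R^d$, and let $\xi$ be the noise vector of the second batch. Suppose that $n/m$ exceeds a sufficiently large constant. With probability at least $1-e^{-3m}$ over $M$ and the second batch,*

$$\Big\|\tfrac1nMX_2^\top(X_2h+\sigma\xi)-h\Big\|_K\lesssim(\|h\|_\Sigma+\sigma)\sqrt{\frac m{\ell n}}. \tag{3}$$

*Proof.* Write $X_2=G\Sigma^{1/2}$, $f=\Sigma^{1/2}h$ and $\rho^2=\|f\|^2+\sigma^2$. We may assume $\rho>0$. Let $K'=\sqrt\ell\,\Sigma^{-1/2}K$, so that $w(K')\le\sqrt m$ and $\operatorname{rad}(K')\lesssim1$. Define

$$b=Gf+\sigma\xi,\qquad \varphi=G^\top b/n,\qquad \psi=\Sigma^{1/2}M\Sigma^{1/2}\varphi .$$

The left side of (3) equals $\ell^{-1/2}\|\psi-f\|_{K'}$. We choose the constants below so that the failure probabilities sum to at most $e^{-3m}$.

We have $b\sim N(0,\rho^2I)$. Conditioning each row of $G$ on the corresponding entry of $b$ gives

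$$\varphi=\frac{\|b\|^2}{n\rho^2}f+\frac{\|b\|}n\,g,\qquad g\sim N(0,I-ff^\top/\rho^2)\text{ independent of }b.$$

By (G1) and (G3),

$$\|\varphi-f\|_{K'}\lesssim\rho\sqrt{m/n},\qquad \|\varphi\|\lesssim\rho\big(1+\sqrt{d/n}\big). \tag{4}$$

If $M=\Sigma^{-1}$, then $\psi=\varphi$ and we are done.

Otherwise, write $X_0=G_0\Sigma^{1/2}$ and $\nu=N_0-d+1$. Then $\psi=\nu(G_0^\top G_0)^{-1}\varphi$, and $G_0$ is independent of $\varphi$. Condition on $\varphi$, and choose an orthonormal basis whose first vector is $\varphi/\|\varphi\|$. In this basis, let $g_1$ be the first column of $G_0$ and let $H$ consist of the other columns. Block inversion gives

$$\psi=\frac\nu q\big(\varphi-\|\varphi\|\,v\big),\qquad v=\big(0,\ (H^\top H)^{-1}H^\top g_1\big),$$

where $q\sim\chi_\nu^2$ is the squared distance from $g_1$ to the column space of $H$.

We have $N_0\ge(1+\eta)d$ and $N_0\ge n$. So $\nu\gtrsim N_0$, and (G3) gives $|\nu/q-1|\lesssim\sqrt{m/N_0}$. By (G2), $H^\top H\succeq cN_0I$ for a constant $c=c(\eta)>0$. Given $H$, the vector $v$ is centered Gaussian with covariance of norm $O(1/N_0)$. Hence $\|v\|_{K'}\lesssim\sqrt{m/N_0}$ by (G1). Using (4) and $N_0\ge\max(n,d)$, we get

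$$\|\psi-\varphi\|_{K'}\lesssim\|\varphi\|\sqrt{m/N_0}\lesssim\rho\sqrt{m/n}.$$

Together with (4), this proves (3). ∎

### 4.3 Proof of Theorem 4

Apply Lemma 9 with $j=\lfloor\tau m\rfloor$ and $L=\tau^2\ell$. Since $n\ge\tau m$ and $k\ge\lambda_1/(\tau\ell)$, the first two terms of (2) are at most $\tau\ell r^2$. The third is the geometric mean of $\tau\ell r^2$ and $\sigma^2\tau m/n$. So, on an event $\mathcal E$ of probability at least $1-e^{-m}$,

$$\|\mathrm{PREDICT}(\theta,r)-\theta^\star\|_\Sigma^2\lesssim\tau\ell r^2+\sigma^2\tau m/n \tag{5}$$

for all $\theta\in C_{\mathcal T}$ and $r\ge\|\theta-\theta^\star\|$.

The main loop has at most $T$ rounds, and its radii are deterministic. We show that it maintains $\|\theta-\theta^\star\|\le r$. Fix a round, and let $\mathcal I$ be the event that this inequality holds at its start.

*Reusing the data.* Let $\mathcal F$ be the event that (3) fails for $h=\theta^\star-\tilde\theta$. Consider an ideal version of the round, in which $z$ is drawn from $N(\theta^\star,r^2I/m)$ independently of the data. Let $\pi$ be the probability of $\mathcal F$ in the ideal round, conditionally on all the data.

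The vector $\tilde\theta$ is computed from $z$, the first batch and the oracles' coins only. In the ideal round it is therefore independent of $M$ and the second batch. Lemma 10 gives $\mathbb E\pi\le e^{-3m}$.

In the real round, given the data and all earlier rounds, $z\sim N(\theta,r^2I/m)$. On $\mathcal I$, the density of this law with respect to the ideal one has second moment $\exp(m\|\theta-\theta^\star\|^2/r^2)\le e^m$. The Cauchy-Schwarz and Jensen inequalities give

$$\Pr[\mathcal I\cap\mathcal F]\le\mathbb E\sqrt{e^m\pi}\le e^{-m}.$$

*Contraction.* By (G1), we have $\|\zeta\|_K\le\sqrt m+\sqrt{2m}/c_{\mathcal H}$ except with probability $e^{-m}$. Assume this bound, $\mathcal I$, $\mathcal E$ and the complement of $\mathcal F$. Then $\|z-\theta^\star\|_K\le4r/c_{\mathcal H}=a_1r/D$. By Lemma 8, the point passed to PREDICT is within $a_1r$ of $\theta^\star$. Now (3), (5) and the loop condition give

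$$\|z'-\theta^\star\|_K^2\lesssim\big(\tau\ell r^2+\sigma^2\big)\frac m{\ell n}\le\Big(\frac1a+\frac1{a_2^2}\Big)r^2 .$$

The hidden constant does not depend on $a$ or $a_2$. Choose both so large that $\|z'-\theta^\star\|_K\le r/(2D)$. By Lemma 8, the new iterate lies in $C_{\mathcal T}$ and is within $r/2$ of $\theta^\star$.

*Conclusion.* By a union bound, all rounds succeed with probability at least $1-(2T+1)e^{-m}$. On termination, $r^2\lesssim\varepsilon^2R^2+\sigma^2m/(\ell n)$. This is the bound for $\hat\theta$, and (5) gives the bound for $\tilde\theta$. Each call to DENOISE uses $O(T)$ oracle calls, and each call to PREDICT uses $k$. ∎

## 5 Lower bounds

Both proofs hide a line among decoys. Let $E_1,\dots,E_p$ be mutually orthogonal $m$-dimensional subspaces, which we call blocks, with projectors $P_i$ and $p\ge2t$. Let $\theta^\star$ be a random vector in their sum, and put

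$$C=E_1\cup\dots\cup E_p\cup\mathbb R\theta^\star.$$

The cone $2\times C$ is a union of at most $(p+1)^2$ subspaces of dimension at most $2m$. So $w(K)^2\lesssim m+\log p\lesssim m$ by (G1) and a union bound. For $I\subseteq[p]$, write $g_I=\sum_{i\in I}P_ig$, and let $I^c=[p]\setminus I$.

The *blind answer* to a query $(g,t')$ is $g_J$, where $J$ indexes $t'$ blocks with the largest $\|P_ig\|$. Our exact oracle gives the blind answer whenever it is a nearest point.

**Lemma 11.** *Suppose that, given the data, $\theta^\star\sim N(\mu,V)$ with $V\preceq\sum_i\gamma_iP_i$ and $\sum_i\gamma_i\le2s^2/m$. For $\beta>0$, let $\mathcal G$ be the event that*

$$\sum_i\|P_i\mu\|\le\beta s/2\qquad\text{and}\qquad\|\theta^\star_{I^c}\|\ge\beta s\ \text{ for all }|I|<t .$$

*Consider an algorithm that makes at most $Q$ oracle calls. Its output agrees with a function of the data and its own coins, except with probability $\Pr[\mathcal G^c]+2Qp^te^{-\beta^2m/16}$.*

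*Proof.* Run the algorithm with blind answers. Its queries and output are then functions of the data and coins. Condition on both, and assume the bound on $\mu$.

For a query $(g,t')$ and a set $I$ with $|I|<t'$, let $g_{\max}=\max_{i\notin I}\|P_ig\|$. The variable $\langle g_{I^c},\theta^\star\rangle$ is Gaussian. Its mean is at most $\beta sg_{\max}/2$ in absolute value, and its variance is at most $2s^2g_{\max}^2/m$. So $|\langle g_{I^c},\theta^\star\rangle|\le\beta sg_{\max}$ except with probability $2e^{-\beta^2m/16}$. Take a union bound over all queries and the at most $p^t$ sets $I$.

On these events and $\mathcal G$, the projection of $g$ onto $\sum_{i\in I}E_i+\mathbb R\theta^\star$ has squared norm

$$\|g_I\|^2+\frac{\langle g_{I^c},\theta^\star\rangle^2}{\|\theta^\star_{I^c}\|^2}\le\|g_I\|^2+g_{\max}^2 .$$

The right side is attained by at most $t'$ blocks. Thus every blind answer is a nearest point of $t'\times C$, and the real run coincides with the blind run. ∎

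We use two further facts. First, suppose that given the covariates, $\theta^\star\sim N(0,\Gamma)$ and $y=X\theta^\star+\sigma\xi$. Put $W=X\Gamma X^\top+\sigma^2I$. When $W$ is invertible, the posterior is $N(\mu,V)$ with

$$V\preceq\Gamma,\qquad \mathbb E[\mu\mu^\top\mid\text{covariates}]=\Gamma X^\top W^{-1}X\Gamma . \tag{6}$$

Second, Anderson's inequality [1] says that a centered Gaussian measure of a symmetric convex set does not increase under translation. So, in any fixed norm, no function of the data and coins is more likely than $\mu$ to lie within a given distance of $\theta^\star$.

### 5.1 Proof of Theorem 5

Let $b=\max(1,\lfloor\tau/2\rfloor)$, so that $b\ge\tau/4$, and let $j=bm$. We claim that

$$\lambda_j\ge b^2\ell\qquad\text{and}\qquad j\le d-2tm.$$

If $\tau\ge2$, then $b<\tau$, so more than $j$ eigenvalues exceed $b^2\ell\ge\ell$, and both claims follow. If $\tau<2$, then $j=m$, and they follow from $d\ge(2t+1)m$.

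*The instance.* Let $U_-$ be spanned by the last $2tm$ eigenvectors and $U_+$ by the first $j$. Split these eigenvectors into $2t$ and $b$ blocks, respectively. Subscripts $\pm$ denote restrictions to $U_\pm$. Draw $\theta^\star\sim N(0,\Gamma)$, where $\Gamma$ is block diagonal, vanishes outside $U_-\oplus U_+$, and

$$\Gamma_-=\frac{s^2}{2tm}I,\qquad \Gamma_+=\frac{s^2\ell}m\,\Sigma_+^{-1}\preceq\frac{s^2}{mb^2}I .$$

The variance condition of Lemma 11 holds, since $\sum_i\gamma_i=s^2/m+s^2/(mb)$.

Fix a small absolute constant $\nu_0$. In each case we choose $s$ and a number $q$ such that $W\succeq qI$ with probability at least $0.999$, and

$$\nu:=\frac{ns^2\ell}{mq}\le\nu_0 .$$

- In case (a), take $s=1$. We have $W\succeq(\ell/m)GG^\top$ for a standard Gaussian $n\times j$ matrix $G$, and $n\le4cj$. By (G2) we may take $q=\ell b/4$. Then $\nu=4n/j\le16c$.
- In case (b), take $q=\sigma^2$ and $s^2=\nu_0\sigma^2m/(\ell n)$.

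*The posterior mean is small.* Let $\mathbf 1$ be the indicator of $W\succeq qI$. By (6), $\mathbb E[\mathbf 1\mu\mu^\top]\preceq(n/q)\,\Gamma\Sigma\Gamma$. Use $\Sigma_-\preceq\ell I$ and $\Sigma_+\succeq b^2\ell I$, and take traces:

$$\mathbb E\big[\mathbf 1\cdot2t\|\mu_-\|^2\big]\le\nu s^2,\qquad \mathbb E\big[\mathbf 1\cdot b\|\mu_+\|^2\big]\le\nu s^2,\qquad \mathbb E\big[\mathbf 1\cdot\|\mu_+\|_\Sigma^2\big]\le\nu s^2\ell b .$$

If $\nu_0$ is small enough, Markov's inequality gives, with probability at least $0.99$,

$$\sqrt{2t}\,\|\mu_-\|\le s/8,\qquad \sqrt b\,\|\mu_+\|\le s/8,\qquad \|\mu_+\|_\Sigma\le s\sqrt{\ell b}/8 .$$

In particular, $\sum_i\|P_i\mu\|\le s/4$ by Cauchy-Schwarz.

*The parameter is large.* By (G3), with probability at least $0.99$, every block of $U_-$ has $\|P_i\theta^\star\|^2\ge s^2/(4t)$, and $\|\theta^\star_+\|_\Sigma^2\ge s^2\ell b/2$. Removing fewer than $t$ blocks then leaves squared norm at least $s^2/4$.

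So with probability at least $0.98$, the event $\mathcal G$ holds with $\beta=1/2$, and

$$\|\mu-\theta^\star\|\ge s/2,\qquad \|\mu-\theta^\star\|_\Sigma\ge s\sqrt{\ell b}/2 . \tag{7}$$

By Anderson's inequality, any function of the data and coins satisfies each bound in (7), in place of $\mu$, with probability at least $0.98$. For suitable $a$ and $c$, we have $2Qp^te^{-m/64}\le0.01$. Lemma 11 then shows that $\hat\theta$ satisfies both bounds with probability at least $0.9$.

Substituting the value of $s$ proves (b). For (a), note that $\mathbb E\|\theta^\star\|^2\le2s^2$ and $\mathbb E\|\theta^\star\|_\Sigma^2\le2s^2\ell b$, and apply Markov's inequality. ∎

### 5.2 Proof of Theorem 6

All constants in this proof may depend on $\eta$. Split $\mathbb R^d$ into $p=d/m$ blocks. Let $J=n+N$ and $\kappa'=(\kappa-1)/2\ge1$. Draw $v\in\mathbb R^d$ with density proportional to

$$e^{-d\|v\|^2/2}\,(1+\kappa'\|v\|^2)^{-J/2},$$

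and set $\Sigma^{-1}=I/\kappa'+vv^\top$ and $\theta^\star=sv$.

*The prior.* The radial density of $v$ has a decreasing likelihood ratio against that of $\chi_d/\sqrt d$. It has an increasing likelihood ratio against that of $\chi_{d-J}/\sqrt d$. So $\|v\|$ lies stochastically between these two laws. The direction of $v$ is uniform. By (G3), with probability at least $0.99$,

$$\eta/2\le\|v\|^2\le2,\qquad \|P_iv\|^2\ge\|v\|^2/(2p)\ \text{ for all }i. \tag{8}$$

On this event, $\Sigma$ has condition number $1+\kappa'\|v\|^2\le\kappa$, and $\lambda_d=\kappa'/(1+\kappa'\|v\|^2)\in[1/3,2/\eta]$. Since $p\ge2t$, we also have $\|\theta^\star_{I^c}\|\ge\beta s$ for all $|I|<t$, where $\beta=\sqrt{\eta/8}$.

*The posterior is Gaussian.* Let $Z$ be the $J\times d$ matrix of all covariates, and let $X$ consist of its labeled rows. As a function of $v$, the likelihood of $Z$ is proportional to

$$(1+\kappa'\|v\|^2)^{J/2}\,e^{-\|Zv\|^2/2}.$$

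The first factor cancels against the prior. Hence, given $Z$, we have $\theta^\star\sim N(0,\Gamma)$ with

$$\Gamma=s^2(dI+Z^\top Z)^{-1}\preceq(s^2/d)\,I .$$

So (6) applies, and the variance condition of Lemma 11 holds with $\gamma_i=s^2/d$.

*The posterior mean is small.* The restriction of $Z$ to $v^\perp$ is $\sqrt{\kappa'}$ times a standard Gaussian $J\times(d-1)$ matrix. By (G2), with probability at least $0.999$ we have $ZZ^\top\succeq c_1\kappa d\,I$ for a constant $c_1\in(0,1)$. On this event,

$$Z\Gamma Z^\top=s^2ZZ^\top(dI+ZZ^\top)^{-1}\succeq\frac{c_1s^2}2I,\qquad \|\Gamma Z^\top\|^2\le\frac{s^4}{c_1\kappa d}.$$

Restricting to the labeled rows gives $W\succeq\frac{c_1}2(s^2+\sigma^2)I$ and the same bound on $\|\Gamma X^\top\|^2$. By Cauchy-Schwarz and (6),

$$\mathbb E\Big[\Big(\sum_i\|P_i\mu\|\Big)^2\,\Big|\,Z\Big]\le\frac dm\,\mathbb E\big[\|\mu\|^2\mid Z\big]\le\frac{2s^2}{c_1^2}\,\nu,\qquad \nu:=\frac{ns^2}{(s^2+\sigma^2)\,\kappa m}.$$

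Fix a small constant $\nu_0$. In case (a), take $s=1$ and $c\le\nu_0$. In case (b), take $s^2=\nu_0\sigma^2\kappa m/n$. In both cases $\nu\le\nu_0$. By Markov's inequality, $\sum_i\|P_i\mu\|\le\beta s/2$ with probability at least $0.99$.

*Conclusion.* With probability at least $0.98$, the event $\mathcal G$ holds, and then $\|\mu-\theta^\star\|\ge\beta s/2$. Anderson's inequality and Lemma 11 give $\|\hat\theta-\theta^\star\|\ge\beta s/2$ with probability at least $0.9$.

Finally, condition the instance distribution on (8). This lowers the probability by at most $0.02$ and makes $\Sigma$ satisfy the stated constraints. On (8) we have

$$\|\hat\theta-\theta^\star\|_\Sigma^2\ge\|\hat\theta-\theta^\star\|^2/3,\qquad \|\theta^\star\|^2\le2s^2,\qquad \|\theta^\star\|_\Sigma^2\le s^2.$$

Both (a) and (b) follow. ∎

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 1955.

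[2] Rares-Darius Buhai, Jingqiu Ding, and Stefan Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103, 2024.

[3] Gautam Chandrasekaran, Raghu Meka, and Konstantinos Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

[4] Michael B. Cohen, Chinmay Hegde, Stefanie Jegelka, and Ludwig Schmidt. Efficiently optimizing over (non-convex) cones via approximate projections. In *NIPS Workshop on Optimization for Machine Learning*, 2017.

[5] Cynthia Dwork, Vitaly Feldman, Moritz Hardt, Toniann Pitassi, Omer Reingold, and Aaron Roth. Generalization in adaptive data analysis and holdout reuse. In *NIPS*, 2015.

[6] Chinmay Hegde, Piotr Indyk, and Ludwig Schmidt. Approximation algorithms for model-based compressive sensing. *IEEE Transactions on Information Theory*, 2015.

[7] Chinmay Hegde, Piotr Indyk, and Ludwig Schmidt. A nearly-linear time framework for graph-structured sparsity. In *ICML*, 2015.

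[8] Chinmay Hegde, Piotr Indyk, and Ludwig Schmidt. Fast recovery from a union of subspaces. In *NIPS*, 2016.

[9] Martin Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

[10] Prateek Jain, Ambuj Tewari, and Purushottam Kar. On iterative hard thresholding methods for high-dimensional M-estimation. In *NIPS*, 2014.

[11] Adel Javanmard and Andrea Montanari. Debiasing the Lasso: Optimal sample size for Gaussian designs. *The Annals of Statistics*, 2018.

[12] Jonathan Kelner, Frederic Koehler, Raghu Meka, and Dhruv Rohatgi. Feature adaptation for sparse linear regression. arXiv:2305.16892, 2023.

[13] Jonathan Kelner, Frederic Koehler, Raghu Meka, and Dhruv Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409, 2024.

[14] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

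[15] Honghao Lin, Vahab Mirrokni, and David P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[16] Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 2010.

[17] Christopher Liaw, Abbas Mehrabian, Yaniv Plan, and Roman Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, 2017.

[18] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Cun-Hui Zhang and Stephanie S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society Series B*, 2014.

[20] Yuchen Zhang, Martin J. Wainwright, and Michael I. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In *COLT*, 2014.
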